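# A short proof of a corrected convergence theorem for modified Newton-type methods for the NCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie and Deng state that their modified Newton-type method for the nonlinear complementarity problem (NCP) converges globally and superlinearly for every continuously differentiable $P_0$-function. We show by explicit examples that both assertions are false in that generality, and we give short, self-contained proofs of corrected statements. For monotone functions, every accumulation point of the method is a solution. The same holds for all $P_0$-functions after a change in the direction-finding step, which may require up to $n+1$ linear systems per iteration and has no effect on monotone problems. For both versions, convergence is superlinear at a solution satisfying a nonsingularity condition.

**Keywords:** nonlinear complementarity problem; NCP-function; $P_0$-function; generalized Newton method; global convergence; superlinear convergence

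## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The problem $\mathrm{NCP}(F)$ asks for a vector $x$ with
$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 .$$

**Definition 1** An *NCP-function* is a function on $\mathbb R^2$ whose zero set is $\{(u,v): u\ge0,\ v\ge0,\ uv=0\}$.

We fix $\lambda\in(0,4)$ and use the NCP-function of Kanzow and Kleinmichel [1],
$$\phi(u,v)=\sqrt{(u-v)^2+\lambda uv}-u-v .$$
For $\lambda=2$ this is the Fischer–Burmeister function [2]. Put $\Phi_i(x)=\phi(x_i,F_i(x))$ and $\theta=\frac12\|\Phi\|^2$. The solutions of $\mathrm{NCP}(F)$ are the zeros of $\theta$.

The Newton equation for $\Phi(x)=0$ may be singular. The methods of [1, 3] then take a gradient step, while Sun [4] treats $P_0$-problems by regularizing the problem itself. For monotone $F$ and $\lambda=2$, Yamashita and Fukushima [5] perturbed the Newton matrix so that it is always nonsingular and yields a descent direction for $\theta$. Xie and Deng [6] applied this construction to all $\lambda$ and all $P_0$-functions. Their main result says that every accumulation point is a solution [6, Theorems 9 and 10], and that their second algorithm, when it converges, does so superlinearly [6, Theorem 12].

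That result cannot be proved as printed, because both parts are false (Section 5). The descent lemma quoted from [5] does not extend from monotone functions to $P_0$-functions, and the rate needs a regularity assumption. We prove the following for all parameter values allowed in [6].

- If $F$ is monotone, every accumulation point of either algorithm of [6] is a solution (Theorem 7). Their first algorithm is understood with the sign condition explained in Section 2.
- If $F$ is any $P_0$-function, the same conclusion holds when the perturbation is restricted to suitably chosen rows (Theorem 8).
- For either method, a sequence accumulating at a solution with nonsingular generalized Jacobians converges to it superlinearly (Theorem 9).

The argument in [6] imports four lemmas from [5]: descent, closedness and uniform compactness of a set-valued direction map, boundedness of inverses, and acceptance of the unit step. It also uses semismoothness results from [1, 7]. We assume none of these. Descent follows from one scalar inequality. That inequality is quantitative, so limits of directions are never needed. Euler's identity replaces semismoothness theory.

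The perturbation and the idea that it gives descent for monotone $F$ belong to [5]. Our account of the lemmas of [5] relies on [6], and we claim no priority for individual steps in the monotone case. Lemma 4 is a known fact, and Lemma 6 is the classical Armijo argument. The local analysis follows the usual pattern of [3, 7], and the use of homogeneity in it is a familiar device. All of these are proved below. We have not found the row selection rule or the counterexamples to global convergence in earlier work.

## 2 Preliminaries

This section collects the elementary facts that we need.

**Definition 2** $F$ is a *$P_0$-function* if for all $x\ne y$ there is an $i$ with $x_i\neq y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. It is *monotone* if $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y$.

A monotone function is a $P_0$-function and satisfies $d^TF'(x)d\ge0$ for all $x,d$.

Write $c=\lambda/2-1\in(-1,1)$ and $r=\sqrt{u^2+2cuv+v^2}$. Since $r$ is a norm, $\phi=r-u-v$ is convex, Lipschitz and positively homogeneous. Away from the origin,
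$$\nabla\phi(u,v)=\Big(\frac{u+cv}{r}-1,\ \frac{v+cu}{r}-1\Big).$$
As $r^2=(u+cv)^2+(1-c^2)v^2$, the first entry lies in $[-2,0]$ and vanishes only if $v=0<u$. The second entry behaves symmetrically. In particular,
$$\text{both entries of }\nabla\phi\text{ are negative wherever }\phi\ne0. \tag{1}$$
The sum of the entries is $\lambda(u+v)/(2r)-2\le\sqrt\lambda-2$, because $r^2\ge\lambda(u+v)^2/4$. Fix $\varepsilon\in(0,1-\sqrt\lambda/2)$. Then all values of $\nabla\phi$ lie in the compact set
$$K=\{(a,b)\in[-3,0]^2:\ \min\{a,b\}\le-\varepsilon\}.$$

For a vector $a$, let $D_a=\operatorname{diag}(a)$. Call the index $i$ *degenerate* at $x$ if $x_i=F_i(x)=0$.

**Definition 3** $\mathcal H(x)$ is the set of matrices $H=D_a+D_bF'(x)$, where $(a_i,b_i)$ is any point of $K$ if $i$ is degenerate, and $(a_i,b_i)=\nabla\phi(x_i,F_i(x))$ otherwise.

Since $\nabla\phi$ is bounded, $\phi^2$ is continuously differentiable, with zero gradient at the origin. Hence $\theta$ is continuously differentiable, and
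$$\nabla\theta(x)=H^T\Phi(x)\qquad\text{for every }H\in\mathcal H(x).$$

**Remark** This setting covers the choices in [6]. There $\varepsilon<1-\sqrt{C_\lambda/2}$ with $C_\lambda=2-\lambda(4-\lambda)/8$. This implies our bound on $\varepsilon$, since $C_\lambda/2-\lambda/4=(1-\lambda/4)^2$. At degenerate indices, Algorithm 2 of [6] takes
$$(a_i,b_i)=\nabla\phi\big(z_i,(F'(x)z)_i\big)\in K, \tag{2}$$
where $z$ is a vector with $z_i\ne0$ for all degenerate $i$. Algorithm 1 of [6] takes points of the disc $(a_i+1)^2+(b_i+1)^2\le C_\lambda$. The Remark in [6, Section 2] asserts that $a_i,b_i\le0$, and the analysis there depends on these signs. They do not follow from the disc inequality, so we regard them as part of that algorithm's definition. Its pairs then lie in $K$.

**Lemma 4** *Let $F$ be a $P_0$-function. If all entries of $p$ and $q$ are negative, then $D_p+D_qF'(x)$ is nonsingular. Its inverse is bounded when $(x,p,q)$ ranges over a compact subset of $\mathbb R^n\times(-\infty,0)^{2n}$.*

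*Proof* A null vector $w\ne0$ would satisfy $w_i(F'(x)w)_i=-(p_i/q_i)w_i^2<0$ whenever $w_i\ne0$. For small $t>0$, the points $x$ and $x+tw$ would then violate Definition 2. The bound follows from continuity of inversion. □

## 3 Algorithm and global convergence

We first recall the perturbation of [5, 6]. Let $\sigma:[0,\infty)\to[0,\infty)$ be continuous and vanish only at $0$. At a point $x$ with $\theta(x)>0$, write $\sigma_x=\sigma(\theta(x))$, choose $H=D_a+D_bF'(x)$ as in Definition 3, and set
$$G=D_p+D_qF'(x),\qquad p_i=a_i+\tau_i\frac{\sigma_x}{b_i},\qquad q_i=b_i+(1-\tau_i)\frac{\sigma_x}{a_i}.$$
Here $\tau_i=1$ if $a_i>-\varepsilon$, $\tau_i=0$ if $b_i>-\varepsilon$, and $\tau_i\in[0,1]$ is arbitrary otherwise. A term with coefficient zero is omitted. In all three cases,
$$0\le a_i-p_i\le\frac{\sigma_x}{\varepsilon},\qquad 0\le b_i-q_i\le\frac{\sigma_x}{\varepsilon},\qquad p_i,q_i\le-\min\Big\{\varepsilon,\frac{\sigma_x}3\Big\}, \tag{3}$$
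$$p_ib_i+q_ia_i=2a_ib_i+\sigma_x. \tag{4}$$
By Lemma 4, $G$ is nonsingular when $F$ is a $P_0$-function. Both algorithms of [6] are instances of the following one.

**Algorithm A**

- Step 1. Fix $x^0\in\mathbb R^n$, $\rho\in(0,\frac12)$ and $\beta\in(0,1)$. Put $k=0$.
- Step 2. Stop if $\theta(x^k)=0$.
- Step 3. Form $H_k$ and $G_k$ at $x^k$ as above, and put $d^k=-G_k^{-1}\Phi(x^k)$.
- Step 4. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$\theta(x^k+td^k)-\theta(x^k)\le\rho t\,\nabla\theta(x^k)^Td^k. \tag{5}$$
- Step 5. Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one, and return to Step 2.

We measure descent by
$$\gamma=\frac12\sum_{i=1}^n\frac{a_ib_i}{p_iq_i}\,\Phi_i(x)^2,$$
and write $\gamma_k$ for its value at iteration $k$. By (1) and (3), $0<\gamma\le\theta(x)$.

**Lemma 5** *If $Gd=-\Phi(x)$, then $\nabla\theta(x)^Td\le-2\gamma-\sigma_x\,d^TF'(x)d$.*

*Proof* Fix $i$, put $u=d_i$ and $v=(F'(x)d)_i$, and drop the index from $a,b,p,q$. Since $-\Phi_i=pu+qv$, identity (4) gives
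$$-\Phi_i\,(Hd)_i-\sigma_xuv=ap\,u^2+2ab\,uv+bq\,v^2\ \ge\ \frac{ab}{pq}(pu+qv)^2=\frac{ab}{pq}\Phi_i^2 .$$
The inequality holds because its two sides differ by $ap(1-b/q)u^2+bq(1-a/p)v^2$, which is nonnegative by (3). Now sum over $i$. □

**Lemma 6** *Let an infinite sequence of non-solutions $x^k$ be generated by Steps 4 and 5 from any directions satisfying*
$$\nabla\theta(x^k)^Td^k\le-\gamma_k. \tag{6}$$
*If $x^k\to x^*$ along a subsequence on which $d^k$ is bounded, then $\theta(x^*)=0$.*

*Proof* Suppose that $\Phi_i(x^*)\ne0$. Along the subsequence, $a_ib_i$ has a positive limit by (1), and $p_iq_i$ is bounded by (3). So $\gamma_k\ge\delta>0$ there. Since $\nabla\theta$ is uniformly continuous on bounded sets, there is a single $t=\beta^m$ such that, on the subsequence,
$$\theta(x^k+td^k)-\theta(x^k)\le t\nabla\theta(x^k)^Td^k+t(1-\rho)\delta\le\rho t\nabla\theta(x^k)^Td^k .$$
Thus $t_k\ge t$ for these $k$. The decreasing nonnegative sequence $\theta(x^k)$ then drops by at least $\rho t\delta$ infinitely often, which is impossible. □

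**Theorem 7** *If $F$ is monotone, then Algorithm A is well defined, and every accumulation point of its iterates solves $\mathrm{NCP}(F)$.*

*Proof* Lemma 5 gives (6), so each line search terminates. Suppose that a subsequence tends to $x^*$ with $\theta(x^*)>0$. Then $\sigma(\theta(x^k))$ has a positive limit along it. By (3) and Lemma 4, the corresponding directions are bounded. This contradicts Lemma 6. □

## 4 Modified algorithm and fast convergence

For a $P_0$-function, the last term in Lemma 5 can destroy descent. However, row $i$ enters $\nabla\theta^Td=\Phi^THd$ with weight $\Phi_i$, and by (1) its coefficients can vanish only where $\Phi_i=0$. This suggests perturbing only the rows with small residual.

For $\eta\ge0$, let $G(\eta)$ take its $i$th row from $G$ if $|\Phi_i(x)|\le\eta$, and from $H$ otherwise. For a $P_0$-function, $G(\eta)$ is nonsingular by (1), (3) and Lemma 4. Put $d(\eta)=-G(\eta)^{-1}\Phi(x)$. Writing $H=G(\eta)+(H-G(\eta))$ gives
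$$\nabla\theta(x)^Td(\eta)=-2\theta(x)+\sum_{i:\ |\Phi_i(x)|\le\eta}\Phi_i(x)\,\big((H-G)d(\eta)\big)_i. \tag{7}$$

**Algorithm B** Use Algorithm A with Step 3 replaced as follows.

- Step 3′. Form $H_k$ and $G_k$ at $x^k$. Let $\eta_k$ be the largest $\eta\in\{0,|\Phi_1(x^k)|,\dots,|\Phi_n(x^k)|\}$ for which $d(\eta)$ satisfies (6). Put $d^k=d(\eta_k)$.

Trying the candidates in decreasing order takes at most $n+1$ linear systems. The first trial is the direction of Algorithm A. For monotone $F$ it is accepted by Lemma 5, so the two algorithms then coincide.

**Theorem 8** *If $F$ is a $P_0$-function, then Algorithm B is well defined, and every accumulation point of its iterates solves $\mathrm{NCP}(F)$.*

*Proof* For $\eta=0$ the sum in (7) vanishes, so (6) holds. Hence $\eta_k$ exists and the line search terminates.

Suppose that $x^k\to x^*$ along a subsequence, with $\theta(x^*)>0$, and consider only large $k$ in it. Put
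$$Z=\{i:\Phi_i(x^*)=0\},\qquad \zeta_k=\max_{i\in Z}|\Phi_i(x^k)|,$$
with $\zeta_k=0$ if $Z$ is empty. Then $\zeta_k$ is one of the candidates, and $\zeta_k\to0$.

Let $\eta\ge\zeta_k$. The rows of $G_k(\eta)$ taken from $H_k$ have indices outside $Z$, so their coefficients $a_i,b_i$ have negative limits by (1). The coefficients $p_i,q_i$ of the other rows stay in a compact subset of $(-\infty,0)$ by (3). By Lemma 4, $d(\eta)$ is therefore bounded, uniformly in $k$ and in $\eta\ge\zeta_k$. For large $k$, (7) now yields
$$\nabla\theta(x^k)^Td(\zeta_k)=-2\theta(x^k)+O(\zeta_k)\le-\theta(x^k)\le-\gamma_k .$$
Thus $\eta_k\ge\zeta_k$, so $d^k$ is bounded along the subsequence. This contradicts Lemma 6. □

We turn to the rate of convergence. As usual, $\partial_B\Phi(x^*)$ denotes the set of limits of $\Phi'(y)$ as $y\to x^*$ through points of differentiability.

**Theorem 9** *Let $F$ be a $P_0$-function, and let an infinite sequence generated by Algorithm A or B have a solution $x^*$ as an accumulation point. Assume that either*

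(i) *every matrix in $\mathcal H(x^*)$ is nonsingular, or*

(ii) *rule (2) is used and every matrix in $\partial_B\Phi(x^*)$ is nonsingular.*

*Then $x^{k+1}=x^k-G_k^{-1}\Phi(x^k)$ for all large $k$, and $x^k\to x^*$ with $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

*Proof* Consider a limit of $H_k$ along a subsequence with $x^k\to x^*$. It belongs to $\mathcal H(x^*)$, because $K$ is compact and $\nabla\phi$ is continuous away from the origin. Under rule (2), $H_k=\lim_{t\downarrow0}\Phi'(x^k+tz)$, because $\nabla\phi$ is constant on rays (this is the observation behind [6, Theorem 6]). In that case the limit also belongs to $\partial_B\Phi(x^*)$. Under either assumption, then, all such limits are nonsingular. By compactness, $H_k^{-1}$ exists and is uniformly bounded for the iterates in some neighborhood of $x^*$.

Let $x$ be such an iterate and put $e=x-x^*$. All estimates below refer to $e\to0$. We claim that
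$$\Phi(x)=He+o(\|e\|). \tag{8}$$
If $i$ is not degenerate at $x^*$, then $\Phi_i$ is continuously differentiable near $x^*$, and its gradient at $x$ is row $i$ of $H$. This gives component $i$ of (8). If $i$ is degenerate at $x^*$, use Euler's identity $\Phi_i(x)=a_ix_i+b_iF_i(x)$, which holds trivially when $i$ is also degenerate at $x$. Since $x_i=e_i$ and $F_i(x^*)=0$,
$$\Phi_i(x)-(He)_i=b_i\big(F_i(x)-F_i(x^*)-(F'(x)e)_i\big)=o(\|e\|).$$
This proves (8).

By (3), $G-H\to0$, so $G^{-1}$ is bounded near $x^*$ as well. For $d=-G^{-1}\Phi(x)$, relation (8) gives
$$e+d=o(\|e\|),\qquad \|e\|=O(\|\Phi(x)\|),\qquad Hd=-\Phi(x)+o(\|e\|).$$
Since $\Phi$ is locally Lipschitz and $\Phi(x^*)=0$, it follows that
$$\theta(x+d)=o(\theta(x)),\qquad \nabla\theta(x)^Td=-(2+o(1))\,\theta(x).$$
Recall that $\gamma\le\theta(x)$ and $2\rho<1$. For every iterate in a sufficiently small ball around $x^*$, the direction $d$ therefore satisfies (6), the step $t=1$ satisfies (5), and $\|e+d\|\le\frac12\|e\|$. Both algorithms then move to $x+d$, which lies in the same ball. Some iterate enters this ball, so the whole sequence converges to $x^*$. The estimate $e+d=o(\|e\|)$ gives the rate. □

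## 5 Counterexamples

The following problems show why the statements of [6] have to be corrected. No degenerate index occurs at any iterate, so each problem applies to both algorithms of [6].

**Problem 1** (Convergence to a non-solution) Let
$$F(x)=\big(x_1-7x_2-14,\ \tfrac43x_2\big).$$
This is a $P_0$-function: in Definition 2, take $i=2$ if $x_2\ne y_2$, and $i=1$ otherwise. The problem has the solution $(14,0)$. Choose $\lambda=2$, $\beta=\frac13$, $\sigma(t)=\min\{t,6\}$, and any $\rho$ and $\varepsilon$ allowed in [6]. In particular, $\varepsilon<1-\sqrt3/2<\frac15$.

For $|s|<1$, put $x(s)=(4-4s,\,-1-s)$. At this point,
$$F=\big(-3(1-s),\,-\tfrac43(1+s)\big),\qquad \Phi=\big(4(1-s),\,4(1+s)\big),\qquad \theta=16(1+s^2),$$
$$(a_1,b_1)=\big(-\tfrac15,-\tfrac85\big),\qquad (a_2,b_2)=\big(-\tfrac85,-\tfrac95\big),\qquad \sigma_x=6 .$$
Both $\tau_i$ may therefore be chosen freely in $[0,1]$. For $d=(2,\frac12)$ we have $F'd=(-\frac32,\frac23)$ and
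$$Gd=\big(47-\tfrac{105}2\tau_1,\ -\tfrac92+\tfrac56\tau_2\big).$$
For $0<s\le\frac1{12}$, the admissible values $\tau_1=(102-8s)/105$ and $\tau_2=3(1-8s)/5$ give $Gd=-\Phi$.

Now $x(s)+td=x(s-t/2)$, so $\nabla\theta^Td=-16s<0$. For $0<t\le1$, condition (5) reads $t\le4(1-\rho)s$. If $s=3^{-k}/12$, it rejects $3^{-k-1}=4s$ and all larger steps, and accepts $3^{-k-2}=4s/3$. The next iterate is $x(s/3)$.

Thus $x^k=x(3^{-k}/12)$ is a run of Algorithm A in which every direction is a descent direction. It converges to $(4,-1)$, where $\theta=16$. This disproves [6, Theorems 9 and 10].

**Problem 2** (Failure for every choice of parameters) Fix any $\lambda,\varepsilon,\sigma,\rho,\beta$. For $\mu,N>0$, let
$$F(x)=\big(x_1-1-\mu-N(x_2+1),\ x_2\big),\qquad x^0=(1,-1).$$
As before, $F$ is a $P_0$-function. We have $F(x^0)=(-\mu,-1)$, so $\Phi_1,\Phi_2>0$ at $x^0$, and $\Phi,a,b,\sigma_x$ there do not depend on $N$.

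Choose $\mu$ so small that $a_1>-\varepsilon$. This forces $\tau_1=1$, so $p_1<a_1$ and $q_1=b_1$. Since $a_2=b_2$, the sum $p_2+q_2$ does not depend on $\tau_2$. The only available direction is therefore
$$d_2=-\frac{\Phi_2}{p_2+q_2}>0,\qquad d_1=\frac{Nq_1d_2-\Phi_1}{p_1+q_1}.$$
As $N\to\infty$, we have $d_1\to+\infty$, and hence
$$\nabla\theta(x^0)^Td=\Phi_1\big((a_1-p_1)d_1-\Phi_1\big)+2a_2\Phi_2d_2\to+\infty .$$
Fix $N$ so that this quantity is positive. Each $\Phi_i$ is convex and positive at $x^0$, so for every $t>0$,
$$\theta(x^0+td)-\theta(x^0)\ge\Phi(x^0)^T\big(\Phi(x^0+td)-\Phi(x^0)\big)\ge t\nabla\theta(x^0)^Td>\rho t\nabla\theta(x^0)^Td .$$
The first line search never terminates. This disproves [6, Lemma 8]. It also shows that no choice of the parameters or of the $\tau_i$ makes Algorithm A valid for all $P_0$-functions.

**Problem 3** (No superlinear rate without regularity) Let $n=1$ and $F(x)=(x-1)^3$, with arbitrary parameters. This function is monotone, and the only solution is $1$. As $x\to1$ with $x\neq1$,
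$$b=c-1+o(1),\qquad \Phi(x)=(c-1+o(1))(x-1)^3,\qquad G\le3b(x-1)^2<0 .$$
So $d=-\Phi(x)/G$ points toward $1$, and $|d|\le(\frac13+o(1))|x-1|$. For $x^0\ne1$ close to $1$, it follows that
$$\tfrac12|x^k-1|\le|x^{k+1}-1|\le|x^k-1|\qquad\text{for all }k.$$
The sequence is infinite and bounded, so it converges to $1$ by Theorem 7. The convergence is not superlinear. This disproves [6, Theorem 12].

## 6 Concluding remarks

The convergence theorem of [6] fails under its stated hypotheses. Its global part becomes true if $F$ is assumed monotone, or, for all $P_0$-functions, if Step 3 is replaced by Step 3′. Its local part becomes true at a solution satisfying a nonsingularity condition. Under condition (i) of Theorem 9, the superlinear rate also holds for the first algorithm of [6], for which no rate was obtained there.

Under the assumptions of Theorem 9, Algorithm B eventually solves only one linear system per iteration. We have not studied how often it needs additional trials far from a solution.
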